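# OPTIMAL SIZE OF LINEAR AND SEMIDEFINITE RELAXATIONS FOR BICLUSTERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus and bottleneck submatrix problems ask for an $l\times k$ submatrix of an $m\times n$ matrix whose rows are close to one vector, in total or in maximum Hamming distance. Wang, Lin, and Liu gave approximation schemes for both under two assumptions: $n\le ck$, and the optimum is at least an $\eta$ fraction of $lk$ (respectively, of $k$). We determine how large a linear or semidefinite relaxation must be to reach ratio $1+\delta$ under these assumptions. Let $c\ge2$ be an integer, $\eta\le1/4$, $\delta\le1$, and $K=(\ln c)/(\eta\delta^2)$. Over a fixed alphabet, linear programs of size $n\,m^{O(K)}$ suffice. If $K$ exceeds an absolute constant and $m$ exceeds a fixed polynomial in $c/(\eta\delta)$, then semidefinite programs need size $m^{\Omega(K)}$, even on random binary matrices of suitable dimensions with $n\le m$. For the consensus problem we use the usual model of extended formulations. For the bottleneck problem we allow constraints that depend on a few input rows each, checked with a tolerance inverse to the size. In these models, neither assumption can be weakened by an unbounded factor if the size is to stay polynomial. The lower bounds use no complexity hypothesis. They apply to relaxations, not to arbitrary algorithms.

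**Key words.** biclustering, approximation schemes, extended formulations, semidefinite programming, lower bounds

**AMS subject classifications.** 68Q17, 68W25, 90C05, 90C22

## 1. Introduction

A group of genes may act together in some experiments and show no relation in the others. Biclustering looks for such groups by choosing rows and columns of the expression matrix at the same time [2]. Wang, Lin, and Liu [1] obtained approximation schemes for two versions of this task, using enumeration and linear programming. The exponents in their running times grow quadratically with the inverse of the accuracy, and they remark that this may prevent practical use. We ask whether a better convex relaxation could lower the exponent or remove their assumptions.

Let $\Sigma\supseteq\{0,1\}$ be a fixed alphabet, and let $A\in\Sigma^{m\times n}$ have rows $x_1,\dots,x_m$, where $m\ge2$. For $I\subseteq[m]$, let $A_I$ be the list of rows indexed by $I$. A *pattern* $u=(Q,z)$ consists of a set $Q$ of $k$ columns and a vector $z\in\Sigma^Q$. Let $\operatorname{dist}(x,u)$ count the columns of $Q$ in which $x$ differs from $z$. A *solution* $s=(P,u)$ consists of a set $P$ of $l$ rows and a pattern. The two problems of [1] are as follows.

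1. *The consensus submatrix problem*: minimize $H_A(s)=\sum_{i\in P}\operatorname{dist}(x_i,u)$. The minimum is $H_{opt}$.
2. *The bottleneck submatrix problem*: minimize $\max_{i\in P}\operatorname{dist}(x_i,u)$. The minimum is $d_{opt}$.

Note that $d_{opt}\ge H_{opt}/l$. An input is a *$(c,\eta)$-instance* if $n\le ck$ and, according to the problem, $H_{opt}\ge\eta lk$ or $d_{opt}\ge\eta k$. The assumptions in [1] say that $c$ and $\eta$ are constants.

Fix $m,n,l,k$. A *relaxation of size $r$* has a feasible region $\mathcal F$, which is an affine slice of the cone of positive semidefinite (PSD) matrices of some order at most $r$. It also has a point $y_s\in\mathcal F$ for each solution $s$. Neither depends on $A$, and neither has to be efficiently computable. A polytope with $r$ inequalities gives the special case of diagonal matrices. The input enters as follows.

1. *Consensus.* For each $A$ there is an affine function $f_A$ with $f_A(y_s)=H_A(s)$ for all $s$. We set $\operatorname{val}(A)=\inf_{\mathcal F}f_A$. This is the model of [8, 9], which goes back to [7].
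2. *Bottleneck.* Here the score is expressed through constraints. There is an integer $w\ge1$ with $m^w\le r$. For each radius $d\in\{0,\dots,k\}$, each set $I$ of $w$ rows, and each possible content $\xi\in(\Sigma^n)^I$, there is a *local constraint* $M_{d,I,\xi}$. It is an affine map from $\mathcal F$ to symmetric $r\times r$ matrices. For every $s=(P,u)$, the matrix $M_{d,I,\xi}(y_s)$ must have operator norm at most 1, and it must be PSD if $\operatorname{dist}(\xi_i,u)\le d$ for all $i\in I\cap P$. The radius $d$ is *accepted* if some $y\in\mathcal F$ satisfies
$$M_{d,I,A_I}(y)\succeq-\tfrac1r\,\mathrm{Id}\qquad\text{for all }I.$$
We let $\operatorname{val}(A)$ be the least accepted radius.

In both cases $\operatorname{val}(A)$ is at most the optimum. A relaxation has *ratio $\rho$* on a class of inputs if the optimum is at most $\rho\operatorname{val}(A)$ throughout the class.

Put
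$$\tau=\eta\delta^2,\qquad K=\frac{\ln c}{\tau}.$$
Our lower bounds hold in the range
$$c\in\{2,3,\dots\},\quad 0<\eta\le\tfrac14,\quad 0<\delta\le1,\quad K\ge10^7,\quad m\ge\max\{m_0,(c/\tau)^{60}\},\tag{1}$$
where $m_0$ is a large absolute constant. The parameters may depend on $m$, and we have not optimized any constant. For both problems we prove the following.

- In the range (1), there are dimensions with $n\le m$ for which ratio $1+\delta$ on $(c,\eta)$-instances requires size $m^{\Omega(K)}$ (Theorems 2 and 4).
- In all dimensions, a linear relaxation of size $n\,m^{O(K)}$ has this ratio (Theorems 3 and 5).
- If $c\to\infty$ or $\eta\to0$, however slowly, relaxations of polynomial size do not achieve even a polynomial ratio (Corollary 1).

### 1.1. Examples of relaxations

*Example* 1. Use a 0/1 variable $\pi_i$ for the event $i\in P$, and a 0/1 variable $u_{j,\sigma}$ for the event that $j\in Q$ and $z_j=\sigma$. Then $\operatorname{dist}(x_i,u)$ is linear in $u$, and the consensus score is quadratic. Every level of the Sherali–Adams or sum-of-squares hierarchy that contains the quadratic monomials is a consensus relaxation.

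*Example* 2. The inequality $\pi_i(d-\operatorname{dist}(x_i,u))\ge0$ depends on one input row. For a fixed $P$, it is the row constraint of the linear program (13) in [1]. After scaling, it is a local constraint, and so are its products with monomials and its localizing matrices. Another local constraint is the cut $\pi_i+\pi_{i'}\le1$, imposed when no pattern is within distance $d$ of both rows. Any amount of computation on the $w$ rows may be used to produce a local constraint.

### 1.2. Relations to previous work

The hardness result in [1] concerns inputs with optimum zero, which are not $(c,\eta)$-instances. More is known for two string problems without column selection. Boucher, Lo, and Lokshtanov [4] excluded an efficient approximation scheme for consensus string with outliers unless FPT = W[1]. Cygan et al. [5] did the same for closest string. They also excluded exponent $o(1/\delta)$ under the Exponential Time Hypothesis, leaving a gap to the upper bound $O(1/\delta^2)$. Refutations of that hypothesis have since been announced (see [6]), which is one reason to seek unconditional bounds.

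Lee, Raghavendra, and Steurer [8] proved superpolynomial lower bounds for general semidefinite relaxations of constraint satisfaction problems. Recent preprints give exponential bounds for such problems, for matching, and for other formulations [10, 11, 12]. For cliques and dense subgraphs of random graphs, there are lower bounds against the sum-of-squares hierarchy [13, 14]. Brown-Cohen and Raghavendra [15] treated general linear programs on random constraint satisfaction instances. We know of no earlier size lower bound for the two submatrix problems, and of no matching bounds in $c$, $\eta$, and $\delta$ together.

Our proofs use several ideas from this literature. Approximating a PSD factor by the square of a low-degree function is the strategy of [8]. Testing it against a planted distribution is pseudocalibration [13, 15]. The closest relative of our Lemma 2 is the theorem on Fourier smoothing of matrix squares in [12], which also handles one coordinate at a time and controls a Gram matrix with exponential weights. That theorem needs a variance parameter exponentially small in the number of values of a coordinate. Our coordinates are whole rows, with $2^n>m$ values. We therefore use an entropy estimate of the kind familiar from quantum random access codes [16], which pays only for the logarithm of that number. We claim no priority for this general lifting approach. Our contribution is the tight exponent for the two problems, including the treatment of constraints that depend on the input.

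The upper bounds use a Sherali–Adams lift [17] on the row variables. Such lifts were applied to dense problems in [18]. Our analysis combines row sampling, as in [3, 4, 19], with the multiplicative updates of [20].

Section 2 contains the argument common to both lower bounds. Sections 3 and 4 treat the two problems in turn.

## 2. A lower bound for random matrices

We begin with an outline. If a relaxation rules out a good submatrix, duality gives an identity that pairs a PSD matrix depending on $A$ with a matrix depending on the solution. We average the first matrix over the rows outside a random set $P$. The result is very close to a square in which each term involves only $O(h)$ rows of $P$, where $m^{\Theta(h)}$ bounds the size. We then replace the rows of $P$ by rows that are close to a hidden pattern. When $h$ is a small multiple of $K$, any $O(h)$ of these rows are distributed enough like ordinary rows for the identity to survive. This is impossible, because the hidden pattern gives a good submatrix.

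Let $\Omega=\{0,1\}^n$. Let $\mu$ be the distribution on $\Omega$ with independent entries of mean $q$, where $0<q\le1/2$. Unless stated otherwise, rows are drawn independently from $\mu$. We write $\|\cdot\|$ for the Frobenius norm.

Fix an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{|\Omega|-1}$ of $L_2(\mu)$. A scalar or matrix function $F$ on $\Omega^l$ expands in the products $\phi_\gamma(a)=\prod_i\phi_{\gamma_i}(a_i)$. For $S\subseteq[l]$, let $F^S$ collect the terms with $\{i:\gamma_i\ne0\}=S$. By inclusion and exclusion,
$$F^S=\sum_{J\subseteq S}(-1)^{|S|-|J|}\,\mathbf E[F\mid a_J].\tag{2}$$
We say that $F$ has *degree at most $D$* if $F^S=0$ whenever $|S|>D$. Equivalently, $F$ is a sum of functions of at most $D$ rows each. There are at most $(2l+1)^D$ pairs $J\subseteq S\subseteq[l]$ with $|S|\le D$.

Put $b=\lfloor m/l\rfloor$, and divide the first $lb$ rows into $l$ blocks of $b$ rows. A *transversal* $P=(p_1,\dots,p_l)$ has one row from each block. The symbol $\mathbf E_P$ denotes the uniform average over transversals.

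**LEMMA 1.** *Let $G$ be a function from $\Omega^b$ to PSD matrices of order $N$, with $1\le\operatorname{tr}G\le\beta$ everywhere. Put $\bar G=\mathbf EG$ and $G_p(a)=\mathbf E[G\mid x_p=a]$. Then*
$$\sum_{p=1}^b\mathbf E_a\big\|G_p(a)^{1/2}-\bar G^{1/2}\big\|^2\le\ln(N\beta)\operatorname{tr}\bar G.$$

*Proof.* The range of every value of $G$ lies in the range of $\bar G$, so we may assume that $\bar G$ is positive definite. Define
$$\operatorname{Ent}(G)=\mathbf E\operatorname{tr}(G\ln G)-\operatorname{tr}(\bar G\ln\bar G).$$
For $\lambda\ge0$ and $\lambda'>0$, the inequality $\ln t\le t-1$ gives
$$(\sqrt\lambda-\sqrt{\lambda'})^2\le\lambda\ln(\lambda/\lambda')-\lambda+\lambda'.$$
Apply this to an eigenvalue of a PSD matrix $U$ and an eigenvalue of $\bar G$. Multiply by the squared inner product of the two unit eigenvectors, and sum over all pairs. This yields
$$\|U^{1/2}-\bar G^{1/2}\|^2\le\operatorname{tr}(U\ln U-U\ln\bar G-U+\bar G).$$
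Taking $U=G_p(a)$ and averaging, we see that the $p$th term in the lemma is at most $\operatorname{Ent}(G_p)$.

Next we show that $\sum_p\operatorname{Ent}(G_p)\le\operatorname{Ent}(G)$. Both sides are homogeneous of degree one, so for this step assume $\operatorname{tr}\bar G=1$. The block diagonal matrix $\bigoplus_x\mu^b(x)G(x)$ is then a density matrix on classical registers $\mathsf X_1,\dots,\mathsf X_b$ and a register $\mathsf V$ of dimension $N$. Strong subadditivity of the von Neumann entropy $\mathsf H$ [21] gives
$$\mathsf H(\mathsf X_1\cdots\mathsf X_b\mid\mathsf V)\le\sum_p\mathsf H(\mathsf X_p\mid\mathsf V),$$
where $\mathsf H(\mathsf X\mid\mathsf V)=\mathsf H(\mathsf{XV})-\mathsf H(\mathsf V)$. Put $\theta_p=-\mathbf E[\operatorname{tr}G\cdot\ln\mu(x_p)]$. The left side equals $\sum_p\theta_p-\operatorname{Ent}(G)$, and the $p$th term on the right equals $\theta_p-\operatorname{Ent}(G_p)$. This proves the inequality.

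Finally, for the original $G$ we have $\operatorname{tr}(G\ln G)\le\ln\beta\cdot\operatorname{tr}G$ and
$$-\operatorname{tr}(\bar G\ln\bar G)\le\operatorname{tr}\bar G\cdot\ln(N/\operatorname{tr}\bar G)\le\ln N\cdot\operatorname{tr}\bar G.$$
Hence $\operatorname{Ent}(G)\le\ln(N\beta)\operatorname{tr}\bar G$. ∎

**LEMMA 2.** *Let $X$ be a function from $\Omega^m$ to PSD matrices of order $N$ and trace 1. Suppose that $\Lambda\ge1$ and*
$$\Lambda\,l\,\ln\big(N(|\Omega|\Lambda)^l\big)\le b.\tag{3}$$
*Then for each transversal $P$ there is a matrix function $B_P$ on $\Omega^l$ such that*
$$\mathbf E[X(A)\mid A_P=a]=B_P(a)B_P(a)^{\mathsf T}\qquad\text{and}\qquad\mathbf E_P\sum_{S\subseteq[l]}\Lambda^{|S|}\,\mathbf E_a\|B_P^S(a)\|^2\le e.\tag{4}$$

*Proof.* Let $N_i=N|\Omega|^i$. For $a\in\Omega$, define the $N_{i-1}\times N_i$ matrix
$$V_i(a)=\big(1,\ \Lambda^{-1/2}\phi_1(a),\ \dots,\ \Lambda^{-1/2}\phi_{|\Omega|-1}(a)\big)\otimes\mathrm{Id}_{N_{i-1}}.$$
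We construct PSD matrices $X_i$ of order $N_i$ with $1\le\operatorname{tr}X_i\le\Lambda^i$. The matrix $X_i$ depends only on the indices $p_1,\dots,p_i$ and on the contents of blocks $i+1,\dots,l$. To start, let $X_0$ be the average of $X$ over the rows that belong to no block.

For step $i$, fix $p_1,\dots,p_{i-1}$ and the contents of the blocks after block $i$. Then $X_{i-1}$ is a function $G$ of block $i$. In the notation of Lemma 1, expand
$$G_{p_i}(a)^{1/2}=\sum_j\phi_j(a)D_j.$$
Let $D$ be the vertical stack of $D_0,\sqrt\Lambda D_1,\sqrt\Lambda D_2,\dots$, and set $X_i=DD^{\mathsf T}$. Since $V_i(a)D=G_{p_i}(a)^{1/2}$, we have
$$G_{p_i}(a)=V_i(a)X_iV_i(a)^{\mathsf T}.\tag{5}$$

Parseval's identity gives $\sum_j\|D_j\|^2=\operatorname{tr}\bar G$. Therefore
$$\operatorname{tr}X_i=\operatorname{tr}\bar G+(\Lambda-1)\sum_{j\ge1}\|D_j\|^2$$
lies between $\operatorname{tr}\bar G$ and $\Lambda\operatorname{tr}\bar G$, which maintains the trace bounds. The last sum is the variance of $G_{p_i}^{1/2}$, so it is at most $\mathbf E_a\|G_{p_i}(a)^{1/2}-\bar G^{1/2}\|^2$. Lemma 1 and (3) now give
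$$\mathbf E_{p_i}\operatorname{tr}X_i\le(1+1/l)\operatorname{tr}\bar G.$$
Averaging over the data that were fixed, we get $\mathbf E\operatorname{tr}X_i\le(1+1/l)\,\mathbf E\operatorname{tr}X_{i-1}$. Hence $\mathbf E_P\operatorname{tr}X_l\le e$.

Set $B_P(a)=V_1(a_1)\cdots V_l(a_l)X_l^{1/2}$. Equation (5) is linear in $X_i$, so it can be averaged over the later blocks. Applying it for $i=1,\dots,l$ proves the identity in (4).

The product $V_1(a_1)\cdots V_l(a_l)$ is a row of blocks $\Lambda^{-|\gamma|/2}\phi_\gamma(a)\,\mathrm{Id}_N$, one for each $\gamma$, where $|\gamma|$ counts the nonzero entries of $\gamma$. Thus the coefficient of $\phi_\gamma$ in $B_P$ is $\Lambda^{-|\gamma|/2}$ times the corresponding $N$ rows of $X_l^{1/2}$. For a fixed $P$, the weighted sum in (4) therefore equals $\|X_l^{1/2}\|^2=\operatorname{tr}X_l$. ∎

We next define the hidden pattern. Let $n=ck$ for an integer $c\ge2$, and divide the columns into $k$ groups of $c$ columns. Let $Q$ contain one uniformly random column from each group, chosen independently. The hidden pattern is $(Q,0)$. Fix an integer radius $d$ with $0\le d<qk$, and put
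$$\Delta=q-\frac dk,\qquad\kappa=\frac{\Delta^2}{q(1-q)},\qquad W=4m^{1/50}.$$

**LEMMA 3.** *Suppose that an integer $h\ge1$ satisfies*
$$1200\,kh\kappa^2e^{12h\kappa}\le c\ln m.\tag{6}$$
*Then there are distributions $\nu_Q$, supported on rows with at most $d$ ones in $Q$, whose densities $L_Q$ with respect to $\mu$ have the following property. For $J\subseteq[l]$ with $|J|\le3h$, the function $\bar L_J(a)=\mathbf E_Q\prod_{i\in J}L_Q(a_i)$ satisfies $\mathbf E\bar L_J^2\le W^{|J|}$.*

*Proof.* First take independent entries with mean $q-\Delta$ in $Q$ and mean $q+\Delta/(c-1)\le1$ outside $Q$. Let $L'_Q$ be the density of this distribution. The number of ones in $Q$ is binomial with mean $d$, and an integer mean of a binomial distribution is a median [22]. Let $\nu_Q$ be the distribution conditioned on this number being at most $d$. Then $L_Q\le2L'_Q$.

Before conditioning, the mean of entry $j$ is $q+\epsilon_j(Q)$, where
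$$\epsilon_j(Q)=-\frac{c\Delta}{c-1}\Big(\mathbf 1[j\in Q]-\frac1c\Big).$$
Put $\kappa'=\kappa c^2/(c-1)^2\le4\kappa$. For two choices $Q$ and $Q'$,
$$\mathbf E[L'_QL'_{Q'}]=\prod_{j=1}^n\Big(1+\frac{\epsilon_j(Q)\epsilon_j(Q')}{q(1-q)}\Big)\le\exp\big(\kappa'(|Q\cap Q'|-k/c)\big).$$
Here each factor is nonnegative, since it is the mean of a product of two densities.

For independent $Q$ and $Q'$, the variable $|Q\cap Q'|$ is binomial with parameters $k$ and $1/c$. With $\lambda=|J|\kappa'\le12h\kappa$, we obtain
$$\mathbf E\bar L_J^2=\mathbf E_{Q,Q'}\big(\mathbf E[L_QL_{Q'}]\big)^{|J|}\le4^{|J|}\exp\Big(\frac kc(e^\lambda-1-\lambda)\Big).$$
Now $e^\lambda-1-\lambda\le\lambda^2e^\lambda/2\le24|J|h\kappa^2e^{12h\kappa}$. By (6), the last exponential is at most $m^{|J|/50}$. ∎

Let $\mathcal G\subseteq\Omega^m$. A *refutation of radius $d$ on $\mathcal G$*, of order $N$, weight $R\ge1$, and degree $h$, consists of two families:

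- PSD matrices $X(A)$ of order $N$ and trace at most 1, for $A\in\mathcal G$;
- for each solution $s=(P,u)$, a function $Y_s$ on $\Omega^l$ of degree at most $h$, whose values are symmetric $N\times N$ matrices of operator norm at most $R$.

We require that $Y_s(a)$ be PSD whenever $\operatorname{dist}(a_i,u)\le d$ for all $i$, and that
$$\operatorname{tr}\big(X(A)Y_s(A_P)\big)=-1\qquad\text{for all }A\in\mathcal G\text{ and all }s.$$

**THEOREM 1.** *Suppose that $m\ge m_0$, $n=ck\le m^{1/50}$, $1\le h\le l\le m^{1/50}$, and (6) holds. If $\mathcal G$ has a refutation of radius $d$ and degree $h$ with $\ln N\le m^{1/20}$ and $R\le m^{h/6}$, then $\mu^m(\mathcal G)\le m^{-1/10}$.*

*Proof.* Define
$$X'(A)=\begin{cases}\tfrac12\operatorname{diag}\big(1,\ X(A),\ 1-\operatorname{tr}X(A)\big),&A\in\mathcal G,\\ \operatorname{diag}(0,\ 0,\ 1),&A\notin\mathcal G,\end{cases}\qquad Y'_s=\operatorname{diag}(1,Y_s,0).$$
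For every $A\in\Omega^m$, we have $\operatorname{tr}X'(A)=1$ and $\operatorname{tr}(X'(A)Y'_s(A_P))=0$.

Apply Lemma 2 to $X'$ with $\Lambda=m^{0.9}$. Condition (3) holds, because its left side is $O(m^{0.97})$ and $b\ge m^{0.98}/2$. Write $B=B_P$ and $C=\sum_{|S|<h}B^S$. We have $\|B(a)\|=1$ for every $a$. Thus (2) and (4) give
$$\|C(a)\|\le(2l+1)^{h-1},\qquad\mathbf E_P\mathbf E_a\|B-C\|^2\le e\Lambda^{-h}.\tag{7}$$

For the solution $s=(P,(Q,0))$, put
$$F_{P,Q}(a)=\operatorname{tr}\big(C(a)^{\mathsf T}Y'_s(a)C(a)\big).$$
This function has degree at most $3h$. By (4), $\operatorname{tr}(B^{\mathsf T}Y'_sB)=0$ everywhere. As $Y'_s$ is symmetric, it follows that $F_{P,Q}=\operatorname{tr}((C-B)^{\mathsf T}Y'_s(C+B))$. Hence
$$|F_{P,Q}(a)|\le R(2l+1)^h\,\|B(a)-C(a)\|.\tag{8}$$
The right side of (8) does not depend on $Q$. This lets us average the planted density over $Q$ before taking its norm.

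Let $\mathbf E^*$ denote the expectation over $P$, $Q$, and $a\sim\nu_Q^l$. By (2), $\mathbf E^*F_{P,Q}$ is a signed sum of at most $(2l+1)^{3h}$ terms
$$\mathbf E_{P,Q}\,\mathbf E_{a\sim\mu^l}\Big[F_{P,Q}(a)\prod_{i\in J}L_Q(a_i)\Big],\qquad|J|\le3h.$$
By (8), each term has absolute value at most $R(2l+1)^h\,\mathbf E_P\mathbf E_a[\|B-C\|\,\bar L_J]$. The Cauchy–Schwarz inequality, (7), and Lemma 3 give
$$\mathbf E^*F_{P,Q}\le\sqrt e\,R\,\big((2l+1)^4W^{3/2}\Lambda^{-1/2}\big)^h\le2R\,(648\,m^{-0.34})^h\le2m^{-1/6}.\tag{9}$$

We now bound the same expectation from below. On the support of $\nu_Q^l$, the matrix $Y_s(a)$ is PSD. So $F_{P,Q}(a)\ge\|e_1^{\mathsf T}C(a)\|^2$ there, where $e_1$ is the first unit vector. Put $\bar C=\mathbf E_Q\mathbf E_{a\sim\nu_Q^l}C(a)$. Jensen's inequality and (9) give
$$\mathbf E_P\|e_1^{\mathsf T}\bar C\|^2\le2m^{-1/6}.\tag{10}$$
Moreover, $\bar C-B^\emptyset=\sum_{0<|S|<h}\mathbf E_a[\bar L_SB^S]$. The term for $S$ has norm at most $W^{|S|/2}(\mathbf E_a\|B^S\|^2)^{1/2}$. Applying the Cauchy–Schwarz inequality to the sum over $S$ and using (4), we get
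$$\mathbf E_P\|\bar C-B^\emptyset\|^2\le e\big((1+W/\Lambda)^l-1\big)=O(m^{-0.86}).\tag{11}$$
Also, (4) implies $\mathbf E_P\mathbf E_a\|B-B^\emptyset\|^2\le e/\Lambda$.

The mean of the first diagonal entry of $X'$ is $\mu^m(\mathcal G)/2$. Writing $B=\bar C+(B^\emptyset-\bar C)+(B-B^\emptyset)$ and using (10) and (11), we conclude that
$$\tfrac12\mu^m(\mathcal G)=\mathbf E_P\mathbf E_a\|e_1^{\mathsf T}B\|^2\le3\big(2m^{-1/6}+O(m^{-0.86})+e/\Lambda\big).$$
This is at most $\frac12m^{-1/10}$ when $m_0$ is large enough. ∎

**The hard instances.** For parameters satisfying (1), set
$$q=(1+\delta)\eta,\quad k=\Big\lceil\frac{12\ln m}\tau\Big\rceil,\quad l=\Big\lceil\frac{12\ln(2ec)}\tau\Big\rceil,\quad n=ck,\quad h=\lfloor10^{-7}K\rfloor,\tag{12}$$
and let $d_1=\lfloor\eta k/(1+\delta)\rfloor-1$. Put $\alpha=10^{-9}$, so that $\alpha K\le h/20$.

**LEMMA 4.** *With (1) and (12), the conditions in the first sentence of Theorem 1 hold for $d=d_1$. If $\delta=1$, they also hold for $d=0$. Moreover, $A\sim\mu^m$ satisfies $H_{opt}>\eta lk$ with probability at least $1-1/m$.*

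*Proof.* We have $1\le h\le l\le k\le13(\ln m)/\tau$ and $n\le13m^{1/60}\ln m\le m^{1/50}$. Since $\delta\eta k\ge12\ln m$, we have $d_1\ge0$ and
$$d_1\ge(1-\delta)\eta k-2\ge(1-2\delta)\eta k.$$
Thus $0<\Delta\le3\delta\eta$ for $d=d_1$. The same is true for $d=0$ when $\delta=1$. As $q(1-q)\ge\eta/2$, we get $\kappa\le18\tau$. The left side of (6) is then at most
$$1200\cdot13\cdot324\cdot10^{-7}\,(\ln c)\,c^{216\cdot10^{-7}}\ln m\le\sqrt c\,\ln c\,\ln m\le c\ln m.$$

For a binary matrix it suffices to consider binary vectors $z$. The number of such solutions is at most $m^l(2ec)^k\le e^{\tau lk/6}$. The score of each is a sum of $lk$ independent indicators with means at least $q$. By the Chernoff bound, it is at most $\eta lk$ with probability at most
$$\exp\big(-(q-\eta)^2lk/(2q)\big)\le e^{-\tau lk/4}.$$
The union bound gives failure probability at most $e^{-\tau lk/12}\le1/m$. ∎

The last lemma of this section combines the factorization theorem [23] with a rescaling of the kind introduced in [24]. We include a short proof.

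**LEMMA 5.** *Let $\mathcal F$ be the feasible region of a relaxation of size $r$. For $A\in\mathcal G$, let $g_A$ be an affine function that is nonnegative on $\mathcal F$ and satisfies $g_A(y_s)\le\beta$ for all $s$. Then there are PSD matrices $X_0(A)$ and $Y_0(s)$ of order at most $r+1$ such that*
$$g_A(y_s)=\operatorname{tr}\big(X_0(A)Y_0(s)\big),\qquad\operatorname{tr}X_0(A)\le1,\qquad\operatorname{tr}Y_0(s)\le(r+1)\beta.$$

*Proof.* After restriction to the sum of the ranges of its members, $\mathcal F$ contains a positive definite matrix. Semidefinite duality then gives $g_A(y)=\operatorname{tr}(U_Ay)+\theta_A$ on $\mathcal F$, with $U_A\succeq0$ and $\theta_A\ge0$. Start with $X(A)=\operatorname{diag}(U_A,\theta_A)$ and $Y(s)=\operatorname{diag}(y_s,1)$.

If all $X(A)$ vanish, there is nothing to prove. Otherwise, compress both families to the sum of the ranges of the $X(A)$. Let $\bar X$ maximize the determinant on the convex hull of the $X(A)$. It is positive definite. Replace $X(A)$ by $\bar X^{-1/2}X(A)\bar X^{-1/2}$ and $Y(s)$ by $\bar X^{1/2}Y(s)\bar X^{1/2}$.

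The maximizer is now the identity. Differentiating the determinant in the direction of $X(A)$ gives $\operatorname{tr}X(A)\le\operatorname{tr}\mathrm{Id}\le r+1$. Since the identity is a convex combination of the $X(A)$, we also have $\operatorname{tr}Y(s)\le\beta$. Take $X_0=X/(r+1)$ and $Y_0=(r+1)Y$. ∎

## 3. The consensus submatrix problem

We first derive the lower bound and then give a linear program that matches it.

**THEOREM 2.** *Assume (1) and (12), and fix a consensus relaxation of size $r\le m^{\alpha K}$. With probability at least $1-2m^{-1/10}$, a matrix $A\sim\mu^m$ satisfies*
$$H_{opt}>\eta lk>(1+\delta)\operatorname{val}(A).$$
*If $\delta=1$, then with the same probability bound, $H_{opt}>\eta lk$ and $\operatorname{val}(A)<1/r$.*

*Proof.* Take $d=d_1$ for the first statement and $d=0$ for the second. Let $\mathcal G$ be the set of binary matrices with $\operatorname{val}(A)\ge ld+1/r$. Apply Lemma 5 to $g_A=f_A-ld-1/r$ with $\beta=lk$. This gives
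$$\operatorname{tr}\big(X_0(A)Y_0(s)\big)+\big(ld-H_A(s)\big)=-1/r.$$
Therefore
$$X(A)=\tfrac12\operatorname{diag}\big(X_0(A),1\big),\qquad Y_s(a)=2r\operatorname{diag}\Big(Y_0(s),\ ld-\sum_{i=1}^l\operatorname{dist}(a_i,u)\Big)$$
form a refutation of radius $d$ on $\mathcal G$. Its degree is at most 1. Its order $N\le r+2$ satisfies $\ln N\le l\ln m\le m^{1/20}$. Its weight is at most
$$2r(r+1)lk\le4m^{h/10+1/25}\le m^{h/6}.$$
By Theorem 1 and Lemma 4, with probability at least $1-m^{-1/10}-1/m$ we have both $\operatorname{val}(A)<ld+1/r$ and $H_{opt}>\eta lk$. Since $(1+\delta)(d_1+1)\le\eta k$, both statements follow. ∎

For the upper bound, identify a pattern with its 0/1 vector $(u_{j,\sigma})$ from Example 1. The patterns are the bases of a truncated partition matroid, so their convex hull is
$$\mathcal U=\Big\{u\ge0:\ \sum_\sigma u_{j,\sigma}\le1\text{ for all }j,\quad\sum_{j,\sigma}u_{j,\sigma}=k\Big\}.$$
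We extend $\operatorname{dist}(x,u)$ linearly in $u$. It is the sum of the $u_{j,\sigma}$ for which $\sigma$ differs from entry $j$ of $x$. Figure 1 describes the feasible region that we use for both problems.

> **The polytope $\mathcal L_t$**
>
> **Variables:** a number $\pi_T$ for each $T\subseteq[m]$ with $|T|\le2t$, and a vector $u_T\in\mathbb R^{[n]\times\Sigma}$ for each $T$ with $|T|\le t$.
>
> **Constraints:**
>
> (a) $\pi_\emptyset=1$.
>
> (b) For $|T|<2t$: $\ 0\le\pi_{T\cup\{i\}}\le\pi_T$ for all $i$, and $\sum_{i=1}^m\pi_{T\cup\{i\}}=l\pi_T$.
>
> (c) For $|T|\le t$: $\ u_T\in\pi_T\,\mathcal U$.
>
> **Point of the solution $(P,u)$:** $\pi_T=\mathbf 1[T\subseteq P]$ and $u_T=\pi_Tu$.

FIG. 1. *The polytope $\mathcal L_t$. It has at most $r_t=(|\Sigma|+3)\,n\,(m+1)^{2t}$ inequalities.*

If $T$ is a sequence of row indices, then $\pi_T$ and $u_T$ refer to its underlying set. We put $\operatorname{dist}(T,u)=\sum_{i\in T}\operatorname{dist}(x_i,u)$, counting repetitions. The objective is
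$$f_A=\frac lt\sum_{T\in[m]^t}l^{-t}\operatorname{dist}(T,u_T).$$
It equals $H_A(s)$ at the point of a solution $s$.

**LEMMA 6.** *Let $n\le ck$ and $0<\epsilon\le1/2$. Every point of $\mathcal L_t$ satisfies*
$$H_{opt}\le(1+\epsilon)f_A+\frac{2lk\ln(c|\Sigma|)}{\epsilon t}.$$

*Proof.* By (a) and (b), assigning probability $l^{-2t}\pi_S$ to each sequence $S\in[m]^{2t}$ defines a distribution. It is invariant under permutations of the positions. Let $T$ and $T'$ be the two halves of a random sequence. The marginal probability of $T$ is $l^{-t}\pi_T$.

For each $T$, choose a pattern $v_T$ that minimizes $\operatorname{dist}(T,\cdot)$. By (c),
$$\mathbf E\operatorname{dist}(T,v_T)\le(t/l)f_A.\tag{13}$$
Given $T$, each position of $T'$ equals $i$ with probability $\pi_{T\cup\{i\}}/(l\pi_T)\le1/l$. Its expected distance from $v_T$ is thus at least the average of the $l$ smallest row distances from $v_T$. Hence
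$$\mathbf E\operatorname{dist}(T',v_T)\ge(t/l)H_{opt}.\tag{14}$$

Let $Z_{j,\sigma}$ be the number of positions of $T'$ whose row differs from $\sigma$ in column $j$, minus $1+\epsilon$ times the corresponding number for $T$. For each position, exchange the entries of $T$ and $T'$ independently with probability $1/2$. This preserves the distribution. Given the sequence before the exchanges, each pair contributes to $Z_{j,\sigma}$ independently. Its contribution is $0$, or $-\epsilon$, or a uniform choice from $\{1,-1-\epsilon\}$. In the last case, its moment generating function at $\epsilon/2$ is
$$e^{-\epsilon^2/4}\cosh\big(\tfrac\epsilon2(1+\tfrac\epsilon2)\big)\le\exp\big(-\tfrac{\epsilon^2}4+\tfrac{\epsilon^2}8(1+\tfrac\epsilon2)^2\big)\le1.$$
So $\mathbf Ee^{\epsilon Z_{j,\sigma}/2}\le1$. Two applications of Jensen's inequality give
$$\frac{\epsilon}{2k}\,\mathbf E\sum_{(j,\sigma)\in v_T}Z_{j,\sigma}\le\mathbf E\ln\Big(\frac1k\sum_{j,\sigma}e^{\epsilon Z_{j,\sigma}/2}\Big)\le\ln(c|\Sigma|).$$
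The sum on the left is $\operatorname{dist}(T',v_T)-(1+\epsilon)\operatorname{dist}(T,v_T)$. Now use (13) and (14). ∎

**THEOREM 3.** *Let $c\ge2$ and $0<\eta,\delta\le1$. In all dimensions with $n\le ck$, the consensus submatrix problem has a linear relaxation of size $n\,m^{O(K)}$ with ratio $1+\delta$ on $(c,\eta)$-instances. The implied constant depends only on $|\Sigma|$.*

*Proof.* Use $\mathcal L_t$ with $t=\lceil18\ln(c|\Sigma|)/\tau\rceil$ and $\epsilon=\delta/3$. The additive term in Lemma 6 is at most $\epsilon\eta lk\le\epsilon H_{opt}$. The ratio is therefore at most $(1+\epsilon)/(1-\epsilon)\le1+\delta$. ∎

## 4. The bottleneck submatrix problem

For the bottleneck score, the dual certificate also contains multipliers for the local constraints. A local constraint may depend on rows outside $P$, whereas $Y_s$ may depend only on $A_P$. We handle this by giving every possible content of those rows its own diagonal block. The order becomes very large, but Theorem 1 restricts only its logarithm.

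**THEOREM 4.** *Assume (1) and (12), and fix a bottleneck relaxation of size $r\le m^{\alpha K}$. With probability at least $1-2m^{-1/10}$, a matrix $A\sim\mu^m$ satisfies*
$$d_{opt}>\eta k>(1+\delta)\operatorname{val}(A).$$
*If $\delta=1$, then with the same probability bound, $d_{opt}>\eta k$ and $\operatorname{val}(A)=0$.*

*Proof.* Again take $d=d_1$ or $d=0$. Let $\mathcal G$ be the set of binary matrices for which $d$ is not accepted. The families $(Z_I)$ of PSD matrices with total trace 1 form a compact convex set. If $A\in\mathcal G$, then for each $y\in\mathcal F$ some such family satisfies
$$\sum_I\operatorname{tr}\big(Z_IM_{d,I,A_I}(y)\big)<-1/r.$$
The left side is affine in $y$ and in $(Z_I)$. By the minimax theorem [25], there is a single family $(Z_I(A))$ for which
$$g_A(y)=-\sum_I\operatorname{tr}\big(Z_I(A)M_{d,I,A_I}(y)\big)-\frac1r$$
is nonnegative on $\mathcal F$. Also $g_A(y_s)\le1$. Let $X_0$ and $Y_0$ be given by Lemma 5 with $\beta=1$.

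For $s=(P,u)$, $\xi\in\Omega^I$, and a list $a$ of contents for the rows of $P$, let $\xi[a]$ be $\xi$ with the rows in $I\cap P$ overwritten according to $a$. With one block for each pair $(I,\xi)$, define
$$X(A)=\tfrac12\operatorname{diag}\Big(X_0(A),\ \big(\mathbf 1[A_I=\xi]\,Z_I(A)\big)_{I,\xi}\Big),$$
$$Y_s(a)=2r\operatorname{diag}\Big(Y_0(s),\ \big(M_{d,I,\xi[a]}(y_s)\big)_{I,\xi}\Big).$$
If $\xi=A_I$, then $\xi[A_P]=A_I$. Hence $\operatorname{tr}(X(A)Y_s(A_P))=-1$. If all rows of $a$ are within distance $d$ of $u$, then every block of $Y_s(a)$ is PSD, by the definition of a local constraint. Also $\operatorname{tr}X(A)\le1$.

We have obtained a refutation of radius $d$ on $\mathcal G$. Its degree is at most $w$, and $w\le h$ because $m^w\le r$. Its weight is at most $2r(r+1)\le m^{h/6}$. Its order is $N\le r+1+m^w2^{nw}r$, so $\ln N=O(l\ln m+nl)\le m^{1/20}$.

By Theorem 1, $\operatorname{val}(A)\le d$ with probability at least $1-m^{-1/10}$. Lemma 4 and the inequality $d_{opt}\ge H_{opt}/l$ complete the proof. ∎

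We turn to the upper bound. Let $c\ge2$, $0<\eta,\delta\le1$, and $\epsilon=\delta/8$. Consider a $(c,\eta)$-instance. Like [1], we treat small $k$ separately. Assume first that
$$k>\frac{6\ln m}{\eta\epsilon^2}.\tag{15}$$

**Linear programming formulation.** Use $\mathcal L_t$ with $t=\lceil\ln(c|\Sigma|)/(\eta\epsilon^2)\rceil$, $r=r_t$, and $w=1$. For row $i$ with content $x$, the local constraint is the diagonal matrix with entries
$$\frac{d\,\pi_T-\operatorname{dist}(x,u_T)}k\qquad(i\in T,\ |T|\le t),\tag{16}$$
padded with zeros. At the point of a solution $(P,u)$, these entries lie in $[-1,1]$. They are nonnegative unless $i\in P$ and $\operatorname{dist}(x,u)>d$. So (16) is a local constraint. Since $m^t\ge t\ge1/(\epsilon\eta)$, we also have $m^t/r\le m^{-t}\le\epsilon\eta$.

**Randomized rounding.** We use the following result of Chekuri, Vondrák, and Zenklusen [26]. For each point $v$ of a matroid base polytope, there is a random base whose incidence vector $\hat v$ has mean $v$ and satisfies
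$$\Pr\big[\langle g,\hat v\rangle\ge(1+\epsilon)\theta\big]\le e^{-\epsilon^2\theta/3}$$
for every vector $g$ with entries in $[0,1]$, every $\theta\ge\langle g,v\rangle$, and every $\epsilon\in[0,1]$.

**LEMMA 7.** *Assume (15), and put $\theta=d_{opt}/(1+\epsilon)$. For every $v\in\mathcal U$, fewer than $l$ rows satisfy $\operatorname{dist}(x_i,v)\le\theta$.*

*Proof.* Suppose that $l$ rows do, and round $v$ to a pattern $\hat v$. Each of these rows has $\operatorname{dist}(x_i,\hat v)\ge d_{opt}$ with probability at most $e^{-\epsilon^2\eta k/6}<1/m$. So some pattern is at distance less than $d_{opt}$ from all $l$ rows, a contradiction. ∎

**LEMMA 8.** *Assume (15). If the relaxation accepts radius $d$, then $d_{opt}\le(1+\delta)d$.*

*Proof.* Fix a point of $\mathcal L_t$ that witnesses acceptance. For $v\ge0$ and $v'>0$, let
$$\mathrm{KL}(v,v')=\sum\big(v\ln(v/v')-v+v'\big)\ge0,$$
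where the sum is over coordinates. Start with $T_0=\emptyset$ and with the point $v_0\in\mathcal U$ whose coordinates all equal $k/(n|\Sigma|)$. For $j=0,\dots,t-1$, proceed as follows.

By Lemma 7 and (b), the rows within distance $\theta$ of $v_j$ contribute at most $(l-1)\pi_{T_j}$ to the sum $\sum_i\pi_{T_j\cup\{i\}}=l\pi_{T_j}$. So there is a row $i_j$ with
$$\operatorname{dist}(x_{i_j},v_j)>\theta,\qquad\pi_{T_j\cup\{i_j\}}\ge\pi_{T_j}/m.$$
Set $T_{j+1}=T_j\cup\{i_j\}$. Form $v'_j$ from $v_j$ by multiplying by $e^{-\epsilon}$ each coordinate that disagrees with $x_{i_j}$. Let $v_{j+1}$ minimize $\mathrm{KL}(\cdot,v'_j)$ over $\mathcal U$. The minimizer is positive, because $\mathcal U$ contains a positive point and $v\ln v$ has slope $-\infty$ at zero. Its first-order optimality condition gives $\mathrm{KL}(u,v_{j+1})\le\mathrm{KL}(u,v'_j)$ for all $u\in\mathcal U$.

At the end, $\pi_{T_t}\ge m^{-t}$. Put $u=u_{T_t}/\pi_{T_t}\in\mathcal U$. The entries (16) are at least $-1/r$, so every chosen row satisfies
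$$\operatorname{dist}(x_{i_j},u)\le d+km^t/r\le d+\epsilon\eta k.$$
Using $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$, we get
$$\begin{aligned}\mathrm{KL}(u,v_j)-\mathrm{KL}(u,v_{j+1})&\ge\mathrm{KL}(u,v_j)-\mathrm{KL}(u,v'_j)\\&=(1-e^{-\epsilon})\operatorname{dist}(x_{i_j},v_j)-\epsilon\operatorname{dist}(x_{i_j},u)\\&\ge\epsilon\Big(\frac{d_{opt}}{(1+\epsilon)^2}-d-\epsilon\eta k\Big).\end{aligned}$$
The sum of the left sides is at most $\mathrm{KL}(u,v_0)\le k\ln(c|\Sigma|)\le t\epsilon^2\eta k$. Thus
$$d\ge\frac{d_{opt}}{(1+\epsilon)^2}-2\epsilon\eta k\ge(1-4\epsilon)d_{opt}\ge\frac{d_{opt}}{1+\delta}.\qquad∎$$

**THEOREM 5.** *Let $c\ge2$ and $0<\eta,\delta\le1$. In all dimensions with $n\le ck$, the bottleneck submatrix problem has a linear relaxation of size $n\,m^{O(K)}$ with ratio $1+\delta$ on $(c,\eta)$-instances. Each local constraint depends on one row. The implied constant depends only on $|\Sigma|$.*

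*Proof.* If (15) holds, apply Lemma 8. Otherwise there are at most $(ec|\Sigma|)^k=m^{O(K)}$ patterns. In that case use variables $\pi_u$ and $\pi_{u,i}$, indexed by patterns and rows, with
$$\sum_u\pi_u=1,\qquad0\le\pi_{u,i}\le\pi_u,\qquad\sum_i\pi_{u,i}=l\pi_u.$$
A solution $(P,u)$ sets $\pi_u=1$ and $\pi_{u,i}=1$ for $i\in P$, and sets all other variables to zero. The local constraint for row $i$ is the number $-\sum\pi_{u,i}$, where the sum is over the patterns with $\operatorname{dist}(x_i,u)>d$.

If $d<d_{opt}$, each pattern is within distance $d$ of at most $l-1$ rows. The $m$ local constraints then sum to at most $-1$, so one of them is at most $-1/m$. The size $r$ exceeds $m$, so $d$ is not accepted. Hence this relaxation is exact. ∎

We finish by showing that both assumptions of [1] are needed.

**COROLLARY 1.** *Let $c=c(m)\ge2$ be an integer and let $0<\eta=\eta(m)\le1/4$, with $c/\eta\le m^{1/60}$ for all large $m$. Suppose that $c\to\infty$ or $\eta\to0$. Then, for either problem, no family of relaxations of size $(mn)^{O(1)}$ has ratio $(mn)^{O(1)}$ on $(c,\eta)$-instances.*

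*Proof.* Take $\delta=1$ and the dimensions (12). Then $K\to\infty$ and $n\le m$. For large $m$, condition (1) holds and the size is at most $m^{\alpha K}$. For the bottleneck problem, Theorem 4 gives a $(c,\eta)$-instance with value zero. A consensus relaxation may be regarded as having size $r=\lfloor m^{\alpha K}\rfloor$. Theorem 2 then gives a $(c,\eta)$-instance with $H_{opt}\ge1$ and value less than $1/r=m^{-\omega(1)}$. ∎

## 5. Conclusion

In the range (1), and in the worst case over dimensions with $n\le m$, the smallest relaxation with ratio $1+\delta$ on $(c,\eta)$-instances has size
$$m^{\Theta\left((\ln c)/(\eta\delta^2)\right)}$$
for both submatrix problems. The quadratic dependence on $1/\delta$ in the exponents of [1] is therefore unavoidable for relaxations, and semidefinite constraints save at most a constant factor in the exponent.

We have not proved a running-time lower bound for general algorithms. We also leave open the range $1<c<2$, and bottleneck relaxations whose local constraints are enforced with zero tolerance.
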